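# The Price of Parametrizing a Curved Manifold by $d$ Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The tangent space lasso (TSLasso) parametrizes a $d$-dimensional manifold by $d$ dictionary functions, which are allowed to fold. We ask how small its loss can be made by *any* $d$ functions with Hessians bounded by $L$. On every closed non-flat manifold, the excess over the unconstrained optimum has exact order $L^{-4/5}\,\mathbb E|\mathrm{Rm}|^{2/5}$ as $L\to\infty$. Here $\mathrm{Rm}$ is the curvature tensor, and the constants do not depend on the manifold. On flat manifolds the order is $L^{-1}$. The same curvature integral gives the threshold for exact support recovery. Geometrically, we determine the optimal distortion of a curved $d$-manifold folded into $\mathbb R^d$, in every dimension.

## 1 Introduction

A scientist who finds $d$ degrees of freedom in a data set would like to describe them with $d$ meaningful quantities. Zhang, Koelle and Meilă [1] formalize this goal. They call $d$ functions a *valid parametrization* of a $d$-manifold if the functions form a local diffeomorphism almost everywhere. Their algorithm, TSLasso, looks for one in a dictionary by running a group lasso on gradients.

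The words "almost everywhere" permit folds. For example, two Cartesian coordinates form a valid parametrization of a sphere, folded along the equator. They distort lengths considerably, and the TSLasso loss charges for distortion. More folds can reduce the distortion, as pleats do in a garment. But a smooth fold makes the gradients degenerate in a thin layer, and the loss charges for that too. We find the best compromise, which is a limit on what any dictionary can achieve.

**Problem Statement.** We use the following setting throughout.

**Assumption 1.1.**

1. $\mathcal M\subset\mathbb R^D$ is a closed connected $C^\infty$ manifold of dimension $d\ge2$, with induced metric $g$.
2. The data $\xi_1,\dots,\xi_n$ are i.i.d. from a law $P$ with a continuous positive density on $\mathcal M$. Integration against $P$ is written $\mathbb E$.
3. Dictionaries are finite. Their functions are real-valued, $C^2$ near $\mathcal M$, and normalized as in [1], so that the ambient gradient satisfies $\mathbb E|\nabla f|^2=1$.

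The *roughness* of $f$ is the supremum of the norm of the Riemannian Hessian of $f|_{\mathcal M}$. Our question is:

> Among all valid parametrizations of roughness at most $L$, how small can the TSLasso loss be, and which feature of $\mathcal M$ decides this?

Section 2 rewrites the loss as a distortion. Section 3 answers the question, and Section 4 applies the answer to support recovery. Section 5 discusses earlier work. Complete proofs are in the Supplementary Materials.

## 2 Preliminaries: The TSLasso Loss as a Distortion

Tensors carry the Frobenius norm $|\cdot|$, and we identify symmetric 2-tensors with endomorphisms using $g$. For a dictionary $\mathcal F=\{f_1,\dots,f_p\}$, let $X_j=\operatorname{grad}f_j$ be the tangential part of $\nabla f_j$. The *normal fraction* of $f_j$ is
$$\omega(f_j)=1-\mathbb E|X_j|^2\in[0,1].$$
The population TSLasso minimizes, over vector fields $b_j$,
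$$\frac12\,\mathbb E\Big|I-\sum_jX_jb_j^\top\Big|^2+\lambda\sum_j(\mathbb E|b_j|^2)^{1/2}.\tag{1}$$
The sample version uses empirical means, empirical normalization and estimated tangent spaces, and returns $\{f_j:b_j\ne0\}$. Its objective is that of [1] divided by $n$, with $\lambda_n=n\sqrt d\,\lambda$. Nothing is selected when $\lambda\ge1$, so we fix $\lambda\in(0,1)$.

For weights $w\in[0,\infty)^p$, put
$$U_w=\lambda I+\sum_jw_jX_jX_j^\top,\qquad F(w)=\mathbb E\operatorname{tr}U_w^{-1}+\sum_jw_j.$$

**Lemma 2.1.** *The minimum of (1) is $\frac\lambda2\min F$. If $b$ minimizes (1), then $w_j=(\mathbb E|b_j|^2)^{1/2}$ minimizes $F$. Every minimizer of $F$ has $\sum_j w_j\le d/\lambda$. These statements also hold for the sample version. Moreover,*
$$\Delta(\mathcal F):=\min F-d(2-\lambda)=\min_{w\ge0}\Big\{\mathbb E\operatorname{tr}(U_w+U_w^{-1}-2I)+\sum_jw_j\,\omega(f_j)\Big\}.\tag{2}$$

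We call $\Delta(\mathcal F)\ge0$ the *excess loss*. It can vanish if the number of functions is unrestricted: take the ambient coordinates composed with the nearest-point projection onto $\mathcal M$. We study
$$\Delta_d(L)=\inf\{\Delta(\{f_1,\dots,f_d\}):\ (f_j)\text{ is a valid parametrization of roughness}\le L\}.$$

There is a purely geometric counterpart. For a map $u:\mathcal M\to\mathbb R^d$ whose differential has singular values $\sigma_1,\dots,\sigma_d$, let
$$e_u=\Big(\sum_a(\sigma_a-1)^2\Big)^{1/2}.$$
This is the distance from $Du$ to the linear isometries of either orientation. Let $\mathcal U(L)$ be the set of $C^2$ maps with $|\nabla^2u|\le L$, and define
$$\mathcal E(L)=\inf_{u\in\mathcal U(L)}\mathbb E\,e_u^2 .$$

Constants $c,C>0$ depend only on $d$, and also on $\lambda$ in statements about TSLasso. Constants in $O(\cdot)$, and the meaning of "large $L$", may depend on $\mathcal M$, $P$ and other fixed data. They are uniform over points of $\mathcal M$.

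## 3 The Scaling Law

Write $\kappa(x)=|\mathrm{Rm}(x)|$ and
$$\mathcal K=\mathbb E\,\kappa^{2/5},\qquad\varepsilon_L=\mathcal K\,L^{-4/5}.$$

**Theorem 3.1.** *Suppose Assumption 1.1 holds.*

*(a) If $\mathcal M$ is not flat, then for all large $L$,*
$$c\,\varepsilon_L\le\mathcal E(L)\le C\,\varepsilon_L,\qquad c\,\varepsilon_L\le\Delta_d(L)\le C\,\varepsilon_L.$$
*The lower bound on the excess loss holds for every set of at most $d$ functions of roughness at most $L$, valid or not.*

*(b) If $\mathcal M$ is flat, then $L\,\mathcal E(L)$ and $L\,\Delta_d(L)$ stay bounded away from $0$ and $\infty$ as $L\to\infty$.*

### 3.1 Where the exponents come from

A region of diameter $r$ without folds has mean squared distortion of order at least $\kappa^2r^4$. A fold crossing the region spoils a layer of width $1/L$, which is a fraction $1/(Lr)$ of its volume. The two costs balance at
$$r=(\kappa^2L)^{-1/5},\qquad\kappa^2r^4=\frac1{Lr}=\kappa^{2/5}L^{-4/5}.\tag{3}$$

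To prove the lower bound, we must show that a small area of folds cannot relieve the curvature. We lift straight segments from $\mathbb R^d$ and find that most pairs of nearby points almost keep their distance. A determinant formed from $d+2$ points then detects the curvature.

### 3.2 The pleating construction

To prove the upper bound, we need a continuous map with folds $r$ apart and strain only $\kappa r^2$. Normal coordinates on cells of size $r$ have the right strain, but they do not fit together. We proceed as follows.

1. Divide $\mathcal M$ into larger cells, of size $R=L^{-1/6}$.
2. In each cell, remove the error of normal coordinates with $d(d+1)/2$ families of thin parallel pleats, spaced $r$ apart.
3. Compose with an exact flat folding that sends the boundary of the cell to the origin. Neighboring cells now agree.
4. Smooth at scale $1/L$.

The folds added in step 3 cost $O(L^{-5/6}\log^2L)$, which is negligible.

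## 4 Support Recovery Guarantee

By (2), the normalization of [1] handicaps each function by its normal fraction. By Theorem 3.1, curvature handicaps each set of $d$ functions by about $\varepsilon_L$. We show that comparing these two quantities decides whether exact recovery is possible.

**Assumption 4.1.** $\mathcal M$ is not flat. The projections onto the estimated tangent spaces converge to the true ones in probability, uniformly over the sample.

Local PCA has this consistency property [4].

Fix $C^2$ functions $q_1,\dots,q_m$ on $\mathcal M$ with $\mathbb E|\operatorname{grad}q_l|^2=1$, and let $\Gamma=\max_l\sup|\operatorname{grad}q_l|$. By *rivals* we mean dictionary functions $h_1,\dots,h_m$ such that $h_l|_{\mathcal M}$ is a multiple of $q_l$.

**Theorem 4.2.** *Under Assumptions 1.1 and 4.1, the following hold for all large $L$.*

*(a) There is a valid parametrization $f_1,\dots,f_d$ of roughness at most $L$ with the following property. For any rivals with $\min_l\omega(h_l)\ge C\Gamma^2\varepsilon_L$, TSLasso applied to $\{f_j\}\cup\{h_l\}$ returns exactly $\{f_1,\dots,f_d\}$, with probability tending to one as $n\to\infty$.*

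*(b) Suppose that suitable multiples of the $q_l$ form an isometric immersion. Let $\mathcal F$ be any dictionary containing rivals with $\max_l\omega(h_l)\le c\,\varepsilon_L$. Then the probability that TSLasso returns at most $d$ functions, all of roughness at most $L$, tends to zero as $n\to\infty$.*

The hypothesis of (b) holds when the $q_l$ are the nonconstant ambient coordinates, rescaled. Their normal fractions can be set to any value by changing the extensions off $\mathcal M$. For these rivals the recovery threshold therefore has exact order $L^{-4/5}$.

This guarantee covers a different case from Proposition 4.2 of [1]. That proposition needs a uniform bound on the inverse Gram matrix of the selected gradients. Real-valued functions on a closed manifold have critical points, so they never satisfy such a bound. Part (a) recovers parametrizations that do have folds.

## 5 Discussion and Related Work

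TSLasso and its recovery theory are developed in [1, 2]. The supplement of [1] observes that the method tends to prefer nearly isometric subsets. Koelle and Meilă [3] develop this at a single point, and suggest that comparing their loss with curvature could be fruitful. Theorem 3.1 gives a two-sided comparison for the TSLasso loss over the whole manifold. The weight formulation in Lemma 2.1 is an instance of the known link between the group lasso and A-optimal design [5].

Two extreme cases of the geometric problem are known. Without smoothness, every Riemannian $d$-manifold has a length-preserving map to $\mathbb R^d$ (Gromov [6, §2.4.11]), and every Euclidean $d$-polyhedron has a piecewise linear one (Zalgaller and Krat; see [7]). If distortion is instead measured from orientation-preserving isometries, curvature forces positive energy (Lewicka and Pakzad [8]). On a ball of radius $r$ that energy has order $\kappa^2r^4$ (Maor and Shachar [9]). We know of no earlier sharp rate between these extremes, even for the round two-sphere. A balance like (3) is a familiar heuristic for crystals on curved surfaces [10].

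Several ingredients are borrowed. Finding many pairs of points that nearly keep their distance, by inverting a map along segments, is the strategy of Conti and Schweizer [11] and of Jerrard and Lorent [12]. Lemma A.2 is a Riemannian variant of their estimate. Splitting a metric error into rank-one terms goes back to Nash [13]. Flat foldings that vanish on the boundary of a cube are due to Dacorogna, Marcellini and Paolini [14]. We rederive one from Brehm's theorem [15] in order to count its creases.

The lower bound in Theorem 3.1(a) is proved on small balls. It therefore also applies to angle-valued functions, such as the bond torsions of [1], which lift to real-valued functions there. Part (b) does not extend in this way, since angles parametrize a product of circles without distortion.

Our nearly optimal maps have images of diameter $O(L^{-1/6})$. Thus neither a small loss nor exact recovery certifies that a parametrization is close to injective. We have not shown that $L^{4/5}\mathcal E(L)$ converges, and we do not know the optimal exponent for $d+1$ functions.

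# Supplementary Materials

## A Proofs

We write $\rho$ for geodesic distance and $N_t(A)$ for the $t$-neighborhood of a set $A$. Geodesic balls are $B(x,r)$, and $B_r$ is the Euclidean ball about the origin.

### A.1 The loss as a distortion

*Proof of Lemma 2.1.* We have
$$2(\mathbb E|b_j|^2)^{1/2}=\min_{w_j\ge0}\big(\mathbb E|b_j|^2/w_j+w_j\big),$$
with $0/0=0$. The minimum is attained at $w_j=(\mathbb E|b_j|^2)^{1/2}$. Substitute this into (1). For fixed $w$, minimizing over $b$ is a pointwise ridge regression. Its solution is $b_j=w_jU_w^{-1}X_j$, and the total value is $\frac\lambda2F(w)$. This gives the first two claims. The third follows from $F(0)=d/\lambda$. The argument is identical for the sample version.

Finally, (2) follows from
$$\sum_jw_j=\mathbb E\operatorname{tr}U_w-d\lambda+\sum_jw_j\,\omega(f_j).\qquad\square$$

If $U=\lambda I+(1-\lambda)Du^\top Du$, then
$$\operatorname{tr}(U+U^{-1}-2I)=\sum_a(\sigma_a-1)^2\,\frac{(1-\lambda)^2(\sigma_a+1)^2}{\lambda+(1-\lambda)\sigma_a^2}.$$
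The fraction is at least $(1-\lambda)^2$, and by Cauchy–Schwarz it is at most $(1-\lambda)/\lambda$. Hence
$$(1-\lambda)^2e_u^2\le\operatorname{tr}(U+U^{-1}-2I)\le e_u^2/\lambda.\tag{4}$$

### A.2 The lower bound

Fix $u\in\mathcal U(L)$ and write $e=e_u$. This function is $L$-Lipschitz, because parallel transport preserves the set of linear isometries. Integrals in this subsection are with respect to volume.

Let $0<\eta\le1/2$ and $\Omega=\{e<\eta\}$. For $v\in\mathbb R^d$, let $\phi_t^v$ be the flow on $\Omega$ of the $C^1$ vector field $(Du)^{-1}v$. Wherever the flow is defined,
$$u(\phi_t^vx)=u(x)+tv,\qquad|\partial_t\phi_t^vx|\le\big(1+2e(\phi_t^vx)\big)|v|\le2|v|.\tag{5}$$
The map $\phi_t^v$ is injective. Differentiating the first identity in $x$ shows that its Jacobian is
$$|\det Du(x)|/|\det Du(\phi_t^vx)|\ge3^{-d}.$$

**Lemma A.1.** *Let $A\subset\mathcal M$ be measurable and put $J=\int_{N_{2|v|}(A)}e^2$. For $x\in\Omega$, let $t_x$ be the smaller of $1$ and the lifetime of its trajectory. Then*
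$$\int_{A\cap\Omega}\int_0^{t_x}e(\phi_t^vx)^2\,dt\,dx\le3^dJ,$$
$$\operatorname{vol}\{x\in A:\phi_1^vx\text{ is undefined}\}\le C\eta^{-3}(1+L|v|)J.$$

*Proof.* For the first bound, change variables at each fixed $t$.

For the second, the points of $A$ with $e\ge\eta/2$ have volume at most $4J/\eta^2$. If $\phi_1^vx$ is undefined at any other point $x$, then $e$ rises from below $\eta/2$ to $\eta$ along the trajectory. It rises at rate at most $2L|v|$, so the inner integral is at least $\eta^3/(16L|v|)$. Apply Markov's inequality to the first bound. $\square$

**Lemma A.2.** *For $\theta\in(0,1)$ there are $c_\theta\in(0,1]$ and $C_\theta$, depending only on $d$ and $\theta$, with the following property. Let $1/L\le r\le r_0(\mathcal M,\theta)$ and $B=B(o,r)$, and suppose that*
$$\mu^2:=r^{-d}\int_{B(o,5r)}e^2\le\frac{c_\theta}{Lr}.$$
*Then*
$$\big|\,|u(x)-u(y)|-\rho(x,y)\,\big|\le C_\theta\,r\mu$$
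*for all $(x,y)\in B\times B$ outside a set of volume at most $\theta r^{2d}$.*

*Proof.* We take $c_\theta=\eta^4$ and choose $\eta$ at the end.

*Few pairs are stretched.* If $y=\exp_xz$ with $|z|=\rho(x,y)<2r$, then
$$|u(x)-u(y)|\le\rho(x,y)+2r\int_0^1e(\exp_xtz)\,dt.$$
The geodesic flow preserves Liouville measure, so
$$\int_B\int_{|z|<2r}\int_0^1e(\exp_xtz)^2\,dt\,dz\,dx\le Cr^{2d}\mu^2.$$
By Markov's inequality and Cauchy–Schwarz, $|u(x)-u(y)|\le\rho(x,y)+2r\mu/\sqrt\eta$ outside a set of pairs of volume $C\eta r^{2d}$.

*Few pairs are compressed.* Call $(x,v)\in B\times B_{2r}$ *good* if $\phi_1^vx$ is defined and $\int_0^1e(\phi_t^vx)^2dt\le\mu^2/\eta$. By Lemma A.1, the remaining pairs have volume at most
$$C(\eta^{-3}Lr\mu^2+\eta)\,r^{2d}\le C\eta r^{2d}.$$
For a good pair and $y=\phi_1^vx$, (5) gives
$$\rho(x,y)\le|u(x)-u(y)|+4r\mu/\sqrt\eta.$$

It remains to show that these endpoints $y$ cover most of $B$. For fixed $x$, let $V_x$ be the set of good $v$, and let $Y_x$ be the set of their endpoints. We have $u(Y_x)=u(x)+V_x$, and $|\det Du|\le(1+\eta)^d$ on $Y_x$. Therefore
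$$\operatorname{vol}Y_x\ge(1+\eta)^{-d}\operatorname{vol}V_x.$$
Both $Y_x$ and $B$ lie in $B(x,2r(1+2\eta))$. For small $r$, that ball has volume at most $(1+C\eta)\operatorname{vol}B_{2r}$. Hence
$$\operatorname{vol}(B\setminus Y_x)\le C\eta r^d+\operatorname{vol}(B_{2r}\setminus V_x).$$
Integrate over $x\in B$, and take $\eta$ to be a small multiple of $\theta$. $\square$

For a symmetric array $(D_{ij})_{0\le i,j\le d+1}$ with zero diagonal, define the Cayley–Menger determinant in Gram form:
$$\mathrm{CM}(D_{ij})=\det\Big(\tfrac12(D_{0i}+D_{0j}-D_{ij})\Big)_{1\le i,j\le d+1}.$$
It vanishes on the squared distances of any $d+2$ points of $\mathbb R^d$.

**Lemma A.3.** *Let $o\in\mathcal M$. For at least half, by volume, of the tuples $a=(a_0,\dots,a_{d+1})$ of points in the unit ball of $T_o\mathcal M$, the points $x_i=\exp_o(ra_i)$ satisfy*
$$\big|\mathrm{CM}\big(r^{-2}\rho(x_i,x_j)^2\big)\big|\ge c\,\kappa(o)r^2-O(r^3).$$

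*Proof.* The standard expansion of distance in normal coordinates is
$$r^{-2}\rho(x_i,x_j)^2=|a_i-a_j|^2-\tfrac{r^2}3\mathrm{Rm}(a_i,a_j,a_j,a_i)+O(r^3).$$
So the determinant equals $r^2Q(\mathrm{Rm}(o),a)+O(r^3)$, where $Q$ is a polynomial that depends only on $d$ and is linear in its first argument.

Take an orthonormal basis $a_1,\dots,a_d$, together with $a_0=0$ and $a_{d+1}=a_1+a_2$. The Euclidean Gram matrix has adjugate $\zeta\zeta^\top$, where $\zeta=(1,1,0,\dots,0,-1)$. Thus
$$Q=\tfrac16\sum_{i,j\ge1}\zeta_i\zeta_j\,\mathrm{Rm}(a_i,a_j,a_j,a_i)=-\tfrac13\sec(a_1,a_2).$$
Sectional curvatures determine an algebraic curvature tensor. Hence for every such tensor $T$ of norm one, $Q(T,\cdot)$ is a nonzero polynomial, and its zero set is null.

Consequently $|Q(T,\cdot)|>2c_T$ on at least half of the tuples, for some $c_T>0$. On the same tuples, $|Q(T',\cdot)|>c_T$ for all $T'$ near $T$. Compactness of the unit sphere gives a constant depending only on $d$. $\square$

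**Lemma A.4.** *If $\kappa(o)\ge\kappa_0>0$ and $1/L\le r\le r_0(\mathcal M,\kappa_0)$, then*
$$r^{-d}\int_{B(o,5r)}e^2\ge c\min\Big\{\kappa(o)^2r^4,\ \frac1{Lr}\Big\}.$$

*Proof.* Call the left side $\mu^2$, and let $\theta$ be small in terms of $d$. If $\mu^2>c_\theta/(Lr)$, we are done.

Otherwise $\mu\le1$ and Lemma A.2 applies. By a union bound, fewer than half of the tuples contain an exceptional pair. So some tuple satisfies Lemma A.3 and contains no exceptional pair. For this tuple, the bounded arrays $r^{-2}\rho(x_i,x_j)^2$ and $r^{-2}|u(x_i)-u(x_j)|^2$ differ by at most $C\mu$. The polynomial $\mathrm{CM}$ vanishes on the second array. Hence
$$C\mu\ge c\,\kappa(o)r^2-O(r^3),$$
and the last term is absorbed when $r_0$ is small. $\square$

**Proposition A.5.** *If $\mathcal M$ is not flat, then $\mathcal E(L)\ge c\,\varepsilon_L$ for large $L$. For every $\mathcal M$, $\liminf_{L\to\infty} L\,\mathcal E(L)>0$.*

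*Proof.* Choose $\kappa_0>0$ so that the set $A=\{\kappa\ge\kappa_0\}$ carries at least half of the integral $\mathcal K$. For $o\in A$, put $r(o)=(\kappa(o)^2L)^{-1/5}$. For large $L$, these radii all satisfy the hypotheses of Lemma A.4.

Vitali's covering lemma gives disjoint balls $B(o_i,5r(o_i))$ whose fivefold dilates cover $A$. For large $L$, both $\kappa$ and the density of $P$ vary by a factor of at most two on each dilate. Lemma A.4 and (3) give
$$\int_{B(o_i,5r(o_i))}e^2\,dP\ge cL^{-4/5}\int_{B(o_i,25r(o_i))}\kappa^{2/5}\,dP.$$
Summing over $i$ proves the first claim.

For the second, let $L\ge1$. We may assume that $\int e^2\le1$ and that $u$ has mean zero. Poincaré's inequality gives $\int|u|\le C_{\mathcal M}$. Fix $v$ with
$$|v|\operatorname{vol}\mathcal M>2(1+3^d)C_{\mathcal M},$$
and take $\eta=1/2$. Let $W$ be the domain of $\phi_1^v$. By (5) and the Jacobian bound,
$$|v|\operatorname{vol}W\le\int_W\big(|u|+|u\circ\phi_1^v|\big)\le(1+3^d)C_{\mathcal M}.$$
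So $\phi_1^v$ is undefined on at least half of $\mathcal M$. Lemma A.1 now gives $\int e^2\ge c\operatorname{vol}\mathcal M/(1+L|v|)$. The density of $P$ is bounded below, so the claim follows. $\square$

### A.3 The upper bound

We begin with the pleats. Suppose that $\mathcal M$ is not flat. For $o\in\mathcal M$, set
$$R=L^{-1/6},\qquad\bar\kappa=\kappa(o)+\mathcal K^{5/2},\qquad r=(\bar\kappa^2L)^{-1/5}.$$
Uniformly in $o$, we have $r/R\to0$ and $R^3/(\bar\kappa r^2)\to0$. We work in normal coordinates at $o$.

**Lemma A.6 (pleats).** *For large $L$ there are a map $\Phi:B_{2R}\to\mathbb R^d$ and a relatively closed set $\Sigma_\Phi\subset B_{2R}$ with the following properties.*

1. *$\Phi$ is 2-Lipschitz, $|\Phi(x)-x|=O(R^3)$, and $\operatorname{vol}\Phi^{-1}(A)\le C\operatorname{vol}A$ for Borel sets $A$.*
2. *For all $t>0$, $\operatorname{vol}(N_t(\Sigma_\Phi)\cap B_{2R})\le CR^dt/r$.*
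3. *Off $\Sigma_\Phi$, the map is smooth, $|D^2\Phi|\le1$, and $D\Phi^\top D\Phi-g=O(R^2)$.*
4. *Outside a set of volume $O(R^{d+2})$, we have $D\Phi=I+O(R^2)$ and $|D\Phi^\top D\Phi-g|\le C\bar\kappa r^2$.*

*Proof.* Fix unit vectors $n_1,\dots,n_N$, with $N=d(d+1)/2$, such that the $n_an_a^\top$ form a basis of the symmetric matrices. The expansion of the metric can be written
$$g(x)=I+2\sum_ap_a(x)\,n_an_a^\top+O(|x|^3),$$
where the $p_a$ are quadratic forms with $|D^2p_a|\le C\kappa(o)$. Choose $\Lambda=\Lambda(\mathcal M)$ so that $s_a=p_a+\Lambda R^2$ is positive on $B_{3R}$. On that ball, $s_a=O(R^2)$ and $\nabla s_a=O(R)$.

*One family of pleats.* Write $n=n_a$ and $s=s_a$, and let $\tau\in[0,r)$ be the remainder of $x\cdot n$ modulo $r$. On $B_{3R}$ define
$$\Phi_a(x)=x+\Big[\big(\tau-\tfrac r2\big)s+(rs-2\tau)_+\Big]n-\tfrac12\tau(\tau-r)\nabla s.\tag{6}$$
Both at $\tau=0$ and as $\tau\to r$, the bracket equals $rs/2$ and the last term vanishes. So $\Phi_a$ is continuous. It moves points by $O(rR^2)$.

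Where $2\tau>rs$,
$$D\Phi_a=I+s\,nn^\top+\big(\tau-\tfrac r2\big)\big(n\nabla s^\top-\nabla s\,n^\top\big)-\tfrac12\tau(\tau-r)D^2s.\tag{7}$$
The third term is skew-symmetric and is $O(rR)$. The fourth has norm at most $C\bar\kappa r^2$.

The *pleats* are the set $\{2\tau<rs\}$, which has volume $O(R^{d+2})$. There, $D\Phi_a$ equals the right side of (7) plus $-2nn^\top+r\,n\nabla s^\top$. It is thus within $O(R^2)$ of the reflection $I-2nn^\top$. On both kinds of region, $D^2\Phi_a=O(R)$. In particular, $\Phi_a$ is $(1+O(R^2))$-Lipschitz.

On each convex slab $\{kr\le x\cdot n<(k+1)r\}\cap B_{3R}$, the map (6) uses two polynomial formulas. Each has derivative within $O(R^2)$ of a fixed orthogonal matrix throughout the slab. Each is therefore injective, with Jacobian at least $1/2$ in absolute value. Points move by less than $r/2$, so the preimages of a given point lie in at most two slabs. Hence $\operatorname{vol}\Phi_a^{-1}(A)\le8\operatorname{vol}A$.

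The creases of $\Phi_a$ lie in the zero sets of $x\cdot n-kr$ and of $2(x\cdot n-kr)-rs$, for at most $CR/r$ values of $k$. These functions are 3-Lipschitz and have derivative at least one along $n$. So the $t$-neighborhood of the creases has volume at most $CR^dt/r$ in $B_{3R}$.

*Composition.* Put
$$\Phi_0(x)=\Big(I-\Lambda R^2\sum_an_an_a^\top\Big)x,\qquad\Phi=\Phi_N\circ\dots\circ\Phi_1\circ\Phi_0.$$
Every partial composition is defined on $B_{2R}$ and satisfies property 1. Let $\Sigma_\Phi$ be the union over $a$ of the preimage of the creases of $\Phi_a$ under $\Phi_{a-1}\circ\dots\circ\Phi_0$. The $t$-neighborhood of such a preimage lies in the preimage of the $2t$-neighborhood of the creases. This gives property 2. The chain rule gives property 3.

By property 1 for the partial compositions, the points whose successive images enter a pleat have volume $O(R^{d+2})$. At any other point off $\Sigma_\Phi$, each factor $D\Phi_a$ with $a\ge1$ has the form (7), evaluated within $O(R^3)$ of $x$. Multiply the factors. The skew terms cancel to first order, and the terms $\Lambda R^2$ cancel against $\Phi_0$. This leaves
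$$\Big|D\Phi^\top D\Phi-I-2\sum_ap_a(x)\,n_an_a^\top\Big|\le C\bar\kappa r^2+O(R^4).$$
Since $R^3=o(\bar\kappa r^2)$, property 4 follows. $\square$

A *rigid motion* will mean an affine isometry of either orientation. We use **Brehm's theorem** [15]: a 1-Lipschitz map from a finite subset of $\mathbb R^d$ to $\mathbb R^d$ extends, on any box containing that subset, to a continuous map that is a rigid motion on each piece of a finite polyhedral subdivision.

**Lemma A.7 (collapsing a boundary).** *Let $Z\subset B_{2R}$ be compact and nonempty. Suppose that for every $t\le R$ it can be covered by $C(R/t)^{d-1}$ balls of radius $t$. Then there is a 1-Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^d$ that vanishes on $Z$ and is locally a rigid motion off a closed set $\Sigma_Z\supset Z$, where*
$$\operatorname{vol}(N_t(\Sigma_Z)\cap B_{3R})\le CR^{d-1}\,t\log^2(2R/t),\qquad0<t\le R.$$

*Proof.* *A half-space.* Let $z_a(s)=\operatorname{dist}(s,2a\mathbb Z)$, applied to vectors coordinatewise, and take $a=1/(2\sqrt d)$. For $y\in[0,2a]^{d-1}$, prescribe
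$$(1,y)\mapsto(0,z_a(y)),\qquad(2,y)\mapsto(0,y).$$
These data are 1-Lipschitz: this holds on each face, and all values lie in a set of diameter less than one. Apply Brehm's theorem to their restriction to $\{1,2\}\times\{0,a,2a\}^{d-1}$. This gives a 1-Lipschitz piecewise rigid map $\beta$ on $[1,2]\times[0,2a]^{d-1}$. A 1-Lipschitz map that agrees with an isometry at the vertices of a cube agrees with it on the whole cube. So $\beta$ takes the prescribed values on both faces.

Define $\chi(0,y)=0$ and
$$\chi(s,y)=2^{-k}\beta\big(2^ks,\ z_{2a}(2^ky)\big),\qquad2^{-k}\le s\le2^{1-k},\quad k\in\mathbb Z.$$
At $s=2^{-k}$, both adjacent definitions give $2^{-k}(0,z_a(2^ky))$. Also $|\chi(s,y)|\le Cs$. So $\chi$ is continuous and 1-Lipschitz on $\{s\ge0\}$.

*A cube.* For $x\in[0,1]^d$, sort the coordinates of $z_{1/2}(x)$ in increasing order and apply $\chi$. The resulting map $\psi$ is 1-Lipschitz and vanishes on the boundary of the cube.

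The map preceding $\chi$ is a rigid motion on each of $2^dd!$ pieces. Over the relevant bounded range, the creases of $\chi$ in layer $k$ consist of at most $C2^{k(d-1)}$ polytopes of dimension $d-1$ and diameter at most $C2^{-k}$. Each layer with $2^{-k}\ge t$ therefore contributes at most $Ct$ to the volume of the $t$-neighborhood of the creases. All thinner layers together contribute at most $Ct$. Hence the singular set of $\psi$, including the boundary, has a $t$-neighborhood of volume at most $Ct\log(2/t)$ for $t\le1$.

*The set $Z$.* Take a dyadic Whitney decomposition of $\mathbb R^d\setminus Z$. On a cube $x_0+\ell[0,1]^d$, put $\Psi(x)=\ell\,\psi((x-x_0)/\ell)$, and put $\Psi=0$ on $Z$. This map is 1-Lipschitz, because it vanishes on every cube boundary. Let $\Sigma_Z$ consist of $Z$ and the singular sets in all the cubes.

Only cubes meeting $B_{4R}$ matter, and they have side at most $CR$. Those of side $\ell$ lie in $N_{C\ell}(Z)$, so there are at most $C(R/\ell)^{d-1}$ of them. Each dyadic size $\ell\ge t$ thus contributes at most $CR^{d-1}t\log(2\ell/t)$. The smaller cubes lie in $N_{Ct}(Z)$ and, together with $Z$, contribute at most $CR^{d-1}t$. Sum over the sizes. $\square$

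**Lemma A.8 (smoothing).** *Let $v:\mathcal M\to\mathbb R^d$ be $\ell$-Lipschitz. Suppose that off a closed set $\Sigma$ it is $C^2$, with $|\nabla^2v|\le\ell$. For $\delta\le\delta_0(\mathcal M)$ there is a smooth map $u$, of rank $d$ almost everywhere, such that*
$$|Du|\le C\ell,\qquad|\nabla^2u|\le C\ell/\delta,\qquad Du=Dv+O(\ell\delta)\ \text{ off }N_{2\delta}(\Sigma).$$

*Proof.* Use the standard Riemannian mollification
$$u(x)=\int_{T_x\mathcal M}v(\exp_x\delta z)\,\varphi(z)\,dz,$$
where $\varphi$ is a smooth radial probability density supported in the unit ball. In a local orthonormal frame, each map $x\mapsto\exp_x\delta z$ is $O(\delta)$-close to the identity in $C^1$. Differentiating under the integral gives the first and third bounds.

Next write $u(x)=\int k_\delta(x,y)v(y)\,dy$. The kernel is smooth, is supported in $\{\rho\le\delta\}$, integrates to one in $y$, and satisfies $|\nabla_x^2k_\delta|\le C\delta^{-d-2}$ for small $\delta$. Thus
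$$\nabla^2u(x)=\int\nabla_x^2k_\delta(x,y)\,\big(v(y)-v(x)\big)\,dy,$$
which gives the second bound.

Finally, add to $u$ the restriction of a linear map $A:\mathbb R^D\to\mathbb R^d$. At each point, $\det(Du+A|_{T_x\mathcal M})$ is a nonzero polynomial in $A$. By Fubini's theorem, almost every $A$ gives rank $d$ almost everywhere. A sufficiently small such $A$ preserves the bounds. $\square$

The last inequality of the next proposition is needed only for support recovery.

**Proposition A.9.** *Let $\mathcal M$ be non-flat, and fix a finite-dimensional space $\mathcal A$ of continuous symmetric 2-tensor fields. For large $L$ there is a smooth $u\in\mathcal U(L)$, of rank $d$ almost everywhere, whose strain $H=Du^\top Du-I$ satisfies*
$$|H|\le C,\qquad\mathbb E|H|^2\le C\varepsilon_L,\qquad|\mathbb E\langle H,A\rangle|\le C\varepsilon_L\sup|A|\quad(A\in\mathcal A).\tag{8}$$

*Proof.* *Step 1: cells.* Let $\{o_i\}$ be a maximal $R$-separated set, with closed Voronoi cells $Q_i$. Then
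$$B(o_i,R/2)\subset Q_i\subset\overline{B(o_i,R)}.$$
The boundary of $Q_i$ lies in at most $C$ bisectors. In normal coordinates at $o_i$ rescaled by $1/R$, each bisector is the zero set of $R^{-2}(\rho(\cdot,o_i)^2-\rho(\cdot,o_j)^2)$. This function is $C^1$-close to an affine function whose gradient has norm between 2 and 4. Hence for $t\le R$, the set $\partial Q_i$ can be covered by $C(R/t)^{d-1}$ balls of radius $t$.

By uniform continuity,
$$\sum_iP(Q_i)\,\bar\kappa_i^{2/5}\longrightarrow\mathbb E\,(\kappa+\mathcal K^{5/2})^{2/5}\le2\mathcal K.\tag{9}$$

*Step 2: pleats.* Let $\Phi_i$ be the map of Lemma A.6 at $o_i$. Let $g_0$ be the tensor field equal to $D\Phi_i^\top D\Phi_i$ on $Q_i$, and write $\|\cdot\|$ for the $L^2(P)$ norm. By properties 3 and 4, by (9), and since $R^6=1/L$,
$$\|g_0-g\|^2\le C\sum_iP(Q_i)\,\bar\kappa_i^2r_i^4+O(R^6)\le C\varepsilon_L.$$

*Step 3: removing the mean strain.* For $A\in\mathcal A$, let $TA$ be the field equal to $D\Phi_i^\top A(o_i)D\Phi_i$ on $Q_i$. Properties 1 and 4 and the continuity of $A$ give $\|TA-A\|\to0$. Since $\mathcal A$ is finite-dimensional, for large $L$ we have $\|TA-A\|\le\frac12\|A\|$ on all of $\mathcal A$.

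Let $\Pi$ be the orthogonal projection onto $\mathcal A$. Then $\Pi T$ is invertible on $\mathcal A$, and
$$A_*=-(\Pi T)^{-1}\Pi(g_0-g)\quad\text{satisfies}\quad\|A_*\|\le2\|g_0-g\|.$$
In particular, $\sup|A_*|\to0$. Replace $\Phi_i$ by $\tilde\Phi_i=(I+A_*(o_i))^{1/2}\Phi_i$. The new pullback metric $g_1=g_0+TA_*$ satisfies
$$\|g_1-g\|^2\le C\varepsilon_L,\qquad g_1-g\perp\mathcal A.\tag{10}$$

*Step 4: gluing.* For large $L$, we have $\tilde\Phi_i(B_{2R})\subset B_{3R}$, and the set $Z_i=\tilde\Phi_i(\partial Q_i)$ satisfies the hypotheses of Lemma A.7. Let $\Psi_i$ be the resulting map, and put $v=\Psi_i\circ\tilde\Phi_i$ on $Q_i$. Each piece vanishes on $\partial Q_i$, so $v$ is well defined and $C$-Lipschitz on $\mathcal M$.

The closed set
$$\Sigma=\bigcup_iQ_i\cap\big(\Sigma_{\Phi_i}\cup\tilde\Phi_i^{-1}(\Sigma_{Z_i})\big)$$
contains all cell boundaries. Off $\Sigma$, the map $v$ is smooth, satisfies $|\nabla^2v|\le C$, and has pullback metric $g_1$.

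*Step 5: smoothing.* Apply Lemma A.8 with $\delta=C/L$, choosing $C$ so that $u\in\mathcal U(L)$. Properties 1 and 2 of Lemma A.6, together with Lemma A.7 and (9), give
$$P(N_{2\delta}(\Sigma))\le C\sum_iP(Q_i)\Big(\frac1{Lr_i}+\frac{\log^2L}{LR}\Big)\le C\varepsilon_L+CL^{-5/6}\log^2L\le C\varepsilon_L$$
for large $L$. The difference $Du^\top Du-g_1$ is bounded by $C$ on this neighborhood, and it is $O(1/L)$ elsewhere. So the first two moments of its norm are at most $C\varepsilon_L$. Combined with (10), this proves (8). $\square$

### A.4 Proof of Theorem 3.1

*The geometric problem.* Since $e_u\le|Du^\top Du-I|$, Propositions A.5 and A.9 prove (a) for $\mathcal E$. Proposition A.5 also gives the lower bound in (b).

A closed flat manifold is a Euclidean polyhedron, as one sees by subdividing the Voronoi cells of a fine net. By the theorem of Zalgaller and Krat [7, Corollary 1.4], it has a piecewise linear length-preserving map $v$ to $\mathbb R^d$. The creases of $v$ have a $2\delta$-neighborhood of probability $O(\delta)$. Lemma A.8 with $\delta=C/L$ gives $u\in\mathcal U(L)$, of rank $d$ almost everywhere, with $\mathbb E|Du^\top Du-I|^2=O(1/L)$.

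*From functions to maps.* Take at most $d$ functions of roughness at most $L$, and optimal weights $w$ for them. Put $u_j=\sqrt{w_j/(1-\lambda)}\,f_j$, adding zero components if necessary. Since $\sum_j w_j\le d/\lambda$, we have $u\in\mathcal U(CL)$. By (2) and (4), the excess loss is at least $(1-\lambda)^2\mathcal E(CL)$. This gives both lower bounds.

*From maps to functions.* Let $u$ be one of the maps constructed above, and let $\mathrm{pr}$ be the nearest-point projection onto $\mathcal M$. Put
$$\gamma_j^2=\mathbb E|\operatorname{grad}u_j|^2,\qquad f_j=\frac{u_j\circ\mathrm{pr}}{\gamma_j},\qquad w_j=(1-\lambda)\gamma_j^2.\tag{11}$$
Since $|Du\,Du^\top-I|=|Du^\top Du-I|$, we have $\gamma_j\to1$. So the $f_j$ form a valid parametrization of roughness at most $2L$. They satisfy $\omega(f_j)=0$ and $U_w=\lambda I+(1-\lambda)Du^\top Du$. By (2) and (4), their excess loss is at most $\mathbb Ee_u^2/\lambda$. Replacing $L$ by $L/2$ gives both upper bounds. $\square$

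### A.5 Proof of Theorem 4.2

Fix the dictionary, and let $F_n$ be the sample version of $F$. The quantity $\operatorname{tr}U_w^{-1}$ and its $w$-derivatives are continuous functions of $w$ and of the Gram matrix $(\langle X_j,X_k\rangle)_{j,k}$. The estimated Gram matrices converge to the true ones uniformly over the sample, by Assumption 4.1 and the convergence of the normalizing constants. The uniform law of large numbers therefore gives
$$F_n\to F,\qquad\nabla F_n\to\nabla F\tag{12}$$
in probability, uniformly on $\{w\ge0:\sum_j w_j\le d/\lambda\}$. By Lemma 2.1, TSLasso returns the support of a minimizer of $F_n$, and that minimizer lies in this compact set.

*Part (b).* Let $\bar\omega=\max_l\omega(h_l)$, which is at most $1/2$ for large $L$. By hypothesis there are weights supported on the rivals with $U_w=I$. Taking traces and expectations gives $\sum_lw_l(1-\omega(h_l))=(1-\lambda)d$. Then (2) yields $\Delta(\mathcal F)\le2d\bar\omega$.

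Let $S\subset\mathcal F$ consist of at most $d$ functions of roughness at most $L$. If the constant $c$ in the statement is small enough, Theorem 3.1 gives $\Delta(S)>\Delta(\mathcal F)$. There are finitely many such $S$. By (12), with probability tending to one, none of them supports a minimizer of $F_n$.

*Part (a).* Apply Proposition A.9 with $L/4$ in place of $L$ and with
$$\mathcal A=\operatorname{span}\{g,\ dq_1\otimes dq_1,\dots,dq_m\otimes dq_m\}.$$
We will rescale and rotate $u$ so that the weights (11) are exactly optimal.

For $a\in[1/2,2]$, put
$$V_a=\lambda I+(1-\lambda)a(I+H),\qquad G(a)=\mathbb E\operatorname{tr}(V_a+V_a^{-1}).$$
The eigenvalues of $V_a$ lie in $[\lambda,C]$. Hence
$$V_a-I=(1-\lambda)\big((a-1)I+aH\big),\qquad|V_a^{-2}-I+2(V_a-I)|\le C|V_a-I|^2.\tag{13}$$
Differentiating $G$ gives
$$G'(a)=(1-\lambda)\,\mathbb E\operatorname{tr}\big[(I-V_a^{-2})(I+H)\big],\qquad G''(a)=2(1-\lambda)^2\,\mathbb E\operatorname{tr}\big[V_a^{-3}(I+H)^2\big].$$
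By (8) and (13), $|G'(1)|\le C\varepsilon_L$ and $G''\ge c$ for large $L$. So $G'(a)=0$ for some $a$ with $|a-1|\le C\varepsilon_L$. Fix this $a$.

The symmetric matrix $\mathbb E[Du\,(I-V_a^{-2})\,Du^\top]$ has trace $G'(a)/(1-\lambda)=0$. A traceless symmetric matrix has zero diagonal in some orthonormal basis: choose a unit vector on which its quadratic form vanishes, and induct on the orthogonal complement. Let $\tilde u_1,\dots,\tilde u_d$ be the components of $\sqrt a\,u$ in this basis.

Define $f_j$ and $w_j^*$ from $\tilde u$ by (11), and give the rivals weight zero. The $f_j$ form a valid parametrization of roughness at most $L$, and $U_{w^*}=V_a$. By the choice of basis,
$$\frac{\partial F}{\partial w_{f_j}}(w^*)=1-\mathbb E|V_a^{-1}X_j|^2=\mathbb E\,X_j^\top(I-V_a^{-2})X_j=0.$$
For a rival, (8) and (13) give $\mathbb E|V_a^{-1}\operatorname{grad}q_l|^2\le1+C_1\Gamma^2\varepsilon_L$, with $C_1$ depending only on $d$ and $\lambda$. Therefore
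$$\frac{\partial F}{\partial w_{h_l}}(w^*)\ge1-(1-\omega(h_l))(1+C_1\Gamma^2\varepsilon_L)\ge\omega(h_l)-C_1\Gamma^2\varepsilon_L.$$
This is positive once the constant $C$ in the statement exceeds $C_1$.

Since $F$ is convex, $w^*$ is a minimizer, and every minimizer vanishes on the rivals. The matrices $X_jX_j^\top$ for $j\le d$ are linearly independent almost everywhere, and $U\mapsto\operatorname{tr}U^{-1}$ is strictly convex. Hence $w^*$ is the unique minimizer.

By (12), all minimizers of $F_n$ converge to $w^*$ in probability. With probability tending to one, each of them has positive weights on $f_1,\dots,f_d$, and the derivatives of $F_n$ there in the rival directions are positive. The latter forces all rival weights to be zero. Thus TSLasso returns exactly $\{f_1,\dots,f_d\}$. $\square$
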